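\documentclass[10pt,letterpaper,onecolumn]{IEEEtran}
\usepackage{times,amsfonts,amssymb,amsmath,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\betav}{\boldsymbol{\beta}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Price of Every Crowd:\\ Order-Optimal Adaptive Task Allocation\\ with Imperfect Reputation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the order of the smallest budget with which a crowdsourcing system can reach a target error probability, over all adaptive allocations and all decision rules, when the number of tasks is large. Workers are grouped into $K$ reputation classes, their hidden error probabilities follow an arbitrary distribution on $[0,1/2]$ within each class, and each worker accepts one batch of bounded size. Let $J(\delta)$ be the information per task that the purchased batches would give, one batch at a time, to an observer who already knows every label with error probability $\delta$, and let $h$ be the binary entropy. We prove that: i) error probability $\eps$ requires $J(\delta)\ge c\,h(\delta)$ for all $\delta\in[\eps,1/2]$; ii) the same condition, with $C\ln(K+1)$ in place of $c$, is sufficient. The constants $c$ and $C$ are absolute. Hence the result holds for each individual crowd, worker load and target error, whereas the classical optimality theorem concerns the worst crowd and large loads. As consequences, we bound the gain of adaptivity for every crowd, and we find the order of the optimal budget of the hammer-spammer model at every load.
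\end{abstract}

\section{Introduction}

In a crowdsourcing system a \emph{requester} buys \emph{answers} to small \emph{tasks} from \emph{workers} who may be careless. The requester protects itself by asking about each task several times, and by applying a \emph{decision rule} to what comes back. It knows something about the workers in advance, through their reputation. It can learn more by comparing their answers, but only a limited amount, because each worker accepts a limited load. The basic question is how many answers must be bought, and from whom, to reach a prescribed error probability.

Tarable, Nordio, Leonardi and Ajmone Marsan~\cite{TNLA,TNLA2} modeled reputation by classes of workers, inside which individual error probabilities may differ widely. They proposed a greedy non-adaptive allocation that maximizes, within a factor $1/2$, a mutual information computed from class averages. They left open the problem of minimizing cost under an error constraint. They also set adaptive allocations aside, on the strength of a theorem of Karger, Oh and Shah~\cite{KOS}.

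That theorem concerns one class, with error probability $p$ and quality $q=\EE(1-2p)^2$. It states that $\Theta(q^{-1}\ln(1/\eps))$ answers per task are needed for the \emph{worst} crowd of quality $q$, and that a non-adaptive scheme attains this order when the load is of order $1/q$ or more. It does not give the cost of a particular crowd at a particular load. Later work found the error exponent when reliabilities can be learned accurately~\cite{GLZ}, and showed that belief propagation on a random non-adaptive allocation is optimal for large budgets~\cite{Ok}, though message passing is not always optimal~\cite{SZ}. Rate-distortion bounds, attained with coded queries, were given in~\cite{LH}. Adaptivity was shown to help when tasks are heterogeneous~\cite{HJV,KO}. To our knowledge, none of this work determines the optimal adaptive budget uniformly over crowds and loads, even for one class.

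The purpose of this paper is to do so. Mutual information turns out to be the right measure of a class, provided that it is evaluated on whole batches and at every level of prior knowledge between ignorance and the target. The findings are the following:
\begin{itemize}
\item the minimum cost is the value of an explicit linear program, up to an absolute constant for one class and up to $O(\ln(K+1))$ for $K$ classes;
\item if even a flawless batch leaves a worker's predicted error probability above $p_0$, adaptivity saves at most a factor $O(\ln(1/p_0))$;
\item for a hammer-spammer crowd with a fraction $\rho\le1/2$ of hammers and load $r$, the optimal number of answers per task has order $(r+\ln(1/\eps))/(\rho\ln(1+2^r\rho))$, and adaptivity can save a factor of order $r$.
\end{itemize}

Several tools are borrowed. The lower bound is a genie-aided Fano argument, in the spirit of~\cite{SC}. The allocation is spatially coupled~\cite{KRU}, and its analysis adapts the shift argument for threshold saturation~\cite{KYMP}. The decision rule combines Wald's likelihood thresholds~\cite{Wald}, Forney's decision feedback~\cite{Forney}, and the idea, found in the Maxwell decoder~\cite{MMU}, of supplying labels to a stalled decoder. The main difficulty is that the same answers must serve at every level of accuracy, while the total probability that a task needs further answers stays bounded away from one.

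Section~\ref{sec:SA} describes the model, and Section~\ref{sec:PF} states the main theorem. Sections~\ref{sec:AS} and~\ref{sec:DR} construct the allocation and the decision rule. Section~\ref{sec:R} applies the theorem, and Section~\ref{sec:CR} discusses its limits. The proofs are collected in the appendices.

\section{System Assumptions}\label{sec:SA}

There are $T$ equally difficult tasks, with independent uniform labels $\tau_t\in\{\pm1\}$. Each worker belongs to a known class $k\in\{1,\dots,K\}$. A class-$k$ worker has a hidden error probability $p$, drawn independently of everything else from a distribution $F_k$ on $[0,1/2]$. Its answer to task $t$ is $a_t=\tau_t\xi_t$, where, given $p$, the signs $\xi_t$ are independent and equal $-1$ with probability $p$. The \emph{reputation} of the class is $\pi_k=\EE p$, which we take to be positive. The distributions $F_k$ are known to the requester. Two cases considered in~\cite{TNLA} will serve as examples:
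\begin{itemize}
\item \emph{full knowledge}, where $p=\pi_k$ for every worker of the class;
\item the \emph{hammer-spammer} model, where $p=0$ with probability $\rho$, and $p=1/2$ otherwise.
\end{itemize}

A \emph{strategy} repeatedly chooses a class $k$ and a batch of at most $r_k$ distinct tasks, gives the batch to a new worker of that class, and reads the answers. Its choices may be random and may depend on all earlier answers. As in~\cite{KOS}, a worker is never hired twice. Eventually the strategy outputs estimates $\hat\tau_t$, with average error probability $P_e=T^{-1}\sum_t\PP\{\hat\tau_t\ne\tau_t\}$. It is \emph{non-adaptive} if the batches do not depend on the answers. It has \emph{budget} $\betav=(\beta_1,\dots,\beta_K)$ if it buys on average at most $\beta_kT$ answers from class $k$. We put $r=\max_kr_k$.

Entropies are in nats, $h$ is the binary entropy function, and $u*\delta=u+\delta-2u\delta$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants.

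\section{Problem Formulation}\label{sec:PF}

\subsection{The information curve of a class}

Consider a full batch of a class-$k$ worker, with labels $\tau$ and answers $a=\tau\xi$ (products are componentwise). Let $s=\tau\zeta$, where the signs $\zeta_t$ are independent and equal $-1$ with probability $\delta\in[0,1/2]$. Define
\begin{equation}\label{eq:J}
J_k(\delta)=\frac{I(\tau;a\mid s)}{r_k}=\frac{H(\xi\zeta)-H(\xi)}{r_k},
\qquad J(\delta)=\sum_{k}\beta_kJ_k(\delta).
\end{equation}
These functions are nondecreasing. Each value $J_k(\delta)$ can be computed in time polynomial in $r_k$ from the distribution of the number of errors in a batch. The \emph{margin} of a budget is
\[
\Gamma(\betav,\eps)=\min_{\eps\le\delta\le1/2}\ \frac{J(\delta)}{h(\delta)} .
\]

\subsection{Optimal allocation}

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that the following holds for all $K$, all distributions $F_k$, all loads $r_k$, all budgets $\betav$ and all $0<\eps\le1/4$.
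\begin{enumerate}
\item[i)] If, for some $T$, a strategy with budget $\betav$ has $P_e\le\eps$, then $\Gamma(\betav,\eps)\ge c$.
\item[ii)] If $\Gamma(\betav,\eps)\ge C\ln(K+1)$, then for all sufficiently large $T$ there is a strategy with $P_e\le\eps$ that never hires more than $\beta_kT/r_k$ workers of class $k$. Its number of adaptive rounds is bounded independently of $T$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part i) is proved in Appendix~\ref{app:conv}. Part ii) is Proposition~\ref{prop:rec} applied to $\betav/5$.
\end{IEEEproof}

Let $\beta^*(\eps)$ be the infimum of $\sum_k\beta_k$ over the budgets that reach $P_e\le\eps$ for all large $T$. Since the margin is homogeneous in $\betav$, the theorem gives $c\,B(\eps)\le\beta^*(\eps)\le C\ln(K+1)B(\eps)$, where
\begin{equation}\label{eq:LP}
B(\eps)=\min\Big\{\sum_k\beta_k\ :\ \betav\ge0,\ \ \sum_k\beta_kJ_k(\delta)\ge h(\delta)\ \text{ for all }\delta\in[\eps,1/2]\Big\}.
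\end{equation}
The theorem holds class by class, so it also covers class-dependent wages and, with the same factor of slack, limited numbers of workers. For a single class it reads
\begin{equation}\label{eq:one}
\beta^*(\eps)\asymp\max_{\eps\le\delta\le1/2}\ \frac{r\,h(\delta)}{H(\xi\zeta)-H(\xi)} .
\end{equation}

\section{Allocation Strategies}\label{sec:AS}

In this section and the next we assume $\Gamma(\betav,\eps)\ge\Gamma_0$, where
\[
A=320\ln(136K),\qquad \Gamma_0=2\cdot10^6A .
\]
Accuracy is measured in \emph{levels} $j=0,1,\dots$. An estimate of level $j$ is wrong with probability $\delta_j=2^{-2^j}$, and we write $L_j=\ln(1/\delta_j)=2^j\ln2$. An estimate can be \emph{lowered} to any smaller level by flipping it at random. We shall use
\begin{equation}\label{eq:decay}
h(\delta_{j+1})\le0.82\,h(\delta_j).
\end{equation}
For $j=0$ this is a direct computation. For $j\ge1$ it follows from $\delta\ln(1/\delta)\le h(\delta)\le\delta\ln(e/\delta)$.

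Let $z$ be the first level with $J(\delta_z)<\Gamma_0h(\delta_z)$. It exists, because every error pattern has positive probability and hence $J(\delta)=O(\delta)$ as $\delta\to0$. By assumption $\delta_z<\eps$. Our aim is to bring all tasks to level $z$.

\subsection{The basic allocation}

Since $J>0$ on $[\eps,1/2]$, some class has $\beta_k>0$ and $\pi_k<1/2$. Using that class, we label $\lfloor r/2\rfloor$ \emph{gold} tasks by majority over about $\sqrt T$ answers each. This costs $o(T)$, and all gold labels are correct with probability tending to one, so we treat them as known. We then hire two layers of workers, ignoring rounding.

\emph{Chain layer.} Fix an integer $D\ge rz\sum_k\beta_k/h(\delta_z)$, and let $N=14D$. Divide the tasks evenly among the \emph{positions} $1-D,\dots,N+D$. Positions $1,\dots,N$ are \emph{interior}. The others form the \emph{border}, which holds one eighth of the tasks. \emph{Window} $y$ consists of positions $y-D+1,\dots,y$. For each $y=1,\dots,N+D$ and each $k$, hire $\beta_kT/(r_k(N+2D))$ workers of class $k$, and give each of them $r_k$ random tasks from window $y$.

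\emph{Calibration layer.} For each $k$, hire $\beta_kT/r_k$ more workers. Give each of them $\lfloor r_k/2\rfloor$ gold tasks and $\lceil r_k/2\rceil$ random non-gold tasks.

The two layers have budget $2\betav$. Remove the gold tasks from the task-worker graph. As $T\to\infty$, the neighborhoods of any fixed radius of two random tasks converge to independent trees with Poisson task degrees, as is standard for sparse random graphs (see, e.g.,~\cite{RU}). In this limit an interior task has a Poisson number of class-$k$ workers, of mean $\beta_k/D$, from each of the $D$ windows containing it. It also has a Poisson number of class-$k$ calibration workers, of mean at least $\beta_k/2$.

\subsection{Referral}

Suppose for the moment that the requester may \emph{refer} tasks to an ideal referee. For each task the referee holds an estimate of level $z$, whose error is independent of everything else.

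\begin{proposition}\label{prop:ideal}
On the basic allocation there is a decision rule, made of a number of message-passing steps that does not depend on $T$, whose fraction of wrong labels converges in probability to $\delta_z$. Its fraction of referred tasks converges in probability to a limit that is at most $1/4$.
\end{proposition}

The rule is constructed in Section~\ref{sec:DR}. In the actual strategy, each group of referred tasks is treated as a new problem and solved in the same way with new workers. The batches depend on earlier answers only through this recursion.

\begin{proposition}\label{prop:rec}
For all large $T$ there is a strategy with $P_e\le\eps$ and a bounded number of rounds that hires at most $5\beta_kT/r_k$ workers of each class $k$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:rec}.
\end{IEEEproof}

\section{Decision Rules}\label{sec:DR}

All probabilities in this section refer to the limiting tree.

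\subsection{Votes}

Fix a worker and a task $t$ of its batch. Suppose that the other tasks of the batch carry estimates with known error probabilities, whose errors are independent of each other and of the worker. The \emph{view} consists of these error probabilities and of the pattern of agreements between the estimates and the worker's answers. Let $u\in(0,1/2]$ be the probability that the answer $a_t$ is wrong, given the view. The \emph{strength} is $\ell=\ln((1-u)/u)$. The \emph{vote} is $a_t\ell$, which is the worker's log-likelihood ratio for $\tau_t$.

For $b>0$ put $\phi_b(\ell)=\min\{\ell^2,\ell,b\}$. The \emph{evidence} of a random collection of votes is $S_b=\EE\sum\phi_b(\ell)$, where the sum runs over the collection.

\begin{proposition}\label{prop:votes}
\begin{enumerate}
\item[i)] If $\delta=e^{-L}\le1/2$, then $\delta\phi_L(\ell)\lesssim h(u*\delta)-h(u)\le3\delta\phi_L(\ell)$.
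\item[ii)] Let a task with label $+1$ receive a Poisson collection of independent votes, and let $b\ge4$, $L\ge0$. The probability that their sum is below $L$, or can be made so by omitting one vote, is at most
\[
\exp\Big(\frac{L+b}{2b}-\frac{S_b}{20b}\Big).
\]
In particular, if $b=8L/m$ with $m\ge1$, and $S_b\ge AL$, it is at most $e^{-Am/320}$.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:votes}.
\end{IEEEproof}

Part ii) shows where the difficulty lies. Evidence made of many weak votes almost never fails to arrive. Evidence made of a few strong votes fails with a probability that does not decrease with $L$, and we cannot afford this at every level.

\subsection{Strong votes}

Suppose that a class-$k$ worker agrees with all $r_k-1$ other estimates, each of error probability $\delta$. Its predicted error probability is then
\[
\hat p_k(\delta)=\frac{\EE[p\,(1-p*\delta)^{r_k-1}]}{\EE[(1-p*\delta)^{r_k-1}]} .
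\]
Let $\kappa_k$ be the first level $j$ with $\hat p_k(\delta_j)\le1/100$, or $\infty$ if there is none. For finite $\kappa_k$, let $\ell_k^{\rm cal}$ be the strength of a class-$k$ calibration worker whose non-gold estimates have level $\kappa_k+4$.

\begin{proposition}\label{prop:strong}
Let $\ell$ be the strength of any vote of class $k$.
\begin{enumerate}
\item[i)] If all the estimates in its view have level below $\kappa_k$, then $\ell\le\ln100$.
\item[ii)] If $\kappa_k<\infty$ and $b\ge16L_{\kappa_k+4}$, then, whatever the accuracy of the estimates,
\[
\EE\phi_L(\ell)\le\EE\phi_b(\ell)+500\,\EE\phi_L(\ell^{\rm cal}_k)\qquad\text{for all }L>0 .
\]
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:strong}.
\end{IEEEproof}

Thus a class casts no strong votes before level $\kappa_k$. Four levels later, the calibration layer already yields a constant fraction of all the strong evidence that the class can ever provide.

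\subsection{Promotions}

Each task keeps one estimate of its label for each of its workers, and one more as its output. All estimates at position $x$ have a common level $\lambda_x$. Interior positions start at level $0$, with coin flips. Border tasks are referred at once. The left border is used at level $z$, and the messages of the right border are lowered to the current level $\lambda_N$.

A task is \emph{promoted} to level $j\le z$, by means of a specified collection of votes, as follows. The vote of each worker is computed from the estimates that its other tasks keep for it. The new estimate for worker $w$ is based on the sum of the votes in the collection, omitting that of $w$. If this sum has absolute value at least $L_j$, we take its sign. Otherwise we take the referee's estimate. The output estimate is formed in the same way, with no vote omitted.

On the tree, an estimate kept for $w$ depends only on the branch that does not contain $w$. Hence the estimates in a view are independent as required, and the sum of votes is a true log-likelihood ratio. The new estimate is therefore wrong with probability at most $\delta_j$. We flip it with the fixed probability that makes this exactly $\delta_j$.

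\subsection{The schedule}

We \emph{mark} level $0$ and, for each class with $\kappa_k<\infty$, the following levels:
\begin{itemize}
\item the nonnegative levels among $\kappa_k-1,\dots,\kappa_k+4$;
\item if $\kappa_k\ge1$, the first level $i$ with $J(\delta_i)\le2J(\delta_{\kappa_k-1})$.
\end{itemize}
At most $1+7K$ levels are marked. For any level $i$, let $i^*$ be the largest marked level not exceeding $i$, and put
\begin{equation}\label{eq:b}
m_i=1+i-i^*,\qquad b_i=8L_{i+1}/m_i\ \ge\ 16L_{i^*}\ >\ \ln100 .
\end{equation}
The following two moves are applied, in any fixed order, until neither is possible.

\emph{Step.} Choose levels $i<z$ and $f\le z$, and let $x$ be the leftmost interior position of level $i$. Let $S^{i,f}_b$ be the evidence of the chain votes at $x$ when all estimates above level $f$ are temporarily lowered to $f$. Set $S^{i,f}_b=0$ if there is no such position. If $S^{i,f}_{b_i}\ge AL_{i+1}$, use these votes to promote position $x$ to level $i+1$.

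\emph{Leap.} Call class $k$ \emph{ready} if $\kappa_k+4\le\lambda_N$. Let $G_b$ be the evidence of the calibration votes of the ready classes, computed for class $k$ from estimates lowered to level $\kappa_k+4$. If $G_{8L_i}\ge AL_i$ for some $i$ with $\lambda_N<i\le z$, take the largest such $i$. Use these votes to promote to level $i$ all interior positions of lower level.

Both moves keep $\lambda_x$ nonincreasing in $x$. Their conditions involve only expectations, so the schedule is deterministic. It has at most $Nz$ moves.

\begin{proposition}\label{prop:end}
When no move is possible, all positions have level $z$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:end}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:ideal}]
By Proposition~\ref{prop:end}, each output is wrong with probability $\delta_z$. A position takes at most one step from each level. There are at most $K$ leaps, since another class must become ready before each of them. By Proposition~\ref{prop:votes}, an interior task is referred with probability at most
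\[
Ke^{-A/320}+\sum_ie^{-Am_i/320}\le\big(K+2(1+7K)\big)e^{-A/320}\le\frac18 .
\]
The border adds $1/8$. The rule has bounded radius, so the joint convergence of two neighborhoods and Chebyshev's inequality give convergence in probability.
\end{IEEEproof}

\section{Results}\label{sec:R}

\subsection{The gain of adaptivity}

Referrals are needed only on account of strong votes.

\begin{proposition}\label{prop:na}
Let $b=\max\{4,\ \max_k\ln(1/\hat p_k(0))\}$. There is an absolute constant $C'$ such that, for any $K$, if $\Gamma(\betav,\eps)\ge C'b$, then a non-adaptive strategy with budget $\betav$ has $P_e\le\eps$ for all large $T$.
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:results}.
\end{IEEEproof}

Together with Theorem~\ref{thm:main}, this shows that adaptivity saves at most a factor $O(b)$. If every worker has $p\ge p_0$, the factor is $O(\ln(1/p_0))$. In that case the order-optimality of non-adaptive allocation holds for each crowd separately, at every load and for any number of classes. In general $\hat p_k(0)\ge2^{1-r_k}\pi_k$, so the factor is $O(r+\max_k\ln(1/\pi_k))$.

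\subsection{The hammer-spammer model}

\begin{proposition}\label{prop:hs}
For one hammer-spammer class with $0<\rho\le1/2$, and for all $r\ge1$ and $0<\eps\le1/4$,
\[
\beta^*(\eps)\asymp\frac{r+\ln(1/\eps)}{\rho\,\ln(1+2^r\rho)} .
\]
\end{proposition}
\begin{IEEEproof}
See Appendix~\ref{app:results}.
\end{IEEEproof}

Once $r\ge2\log_2(1/\rho)$, the optimal budget has order $\rho^{-1}(1+r^{-1}\ln(1/\eps))$. A non-adaptive strategy with $\beta$ answers per task has $P_e\ge\frac12(1-\rho)^\beta$, because of the tasks that meet no hammer~\cite{KOS}. Adaptivity therefore saves a factor of order at least $\min\{r,\ln(1/\eps)\}$, and the bound $O(r)$ above is attained.

\subsection{The role of intermediate accuracies}

The constraint of~\eqref{eq:LP} at $\delta=1/2$ is a capacity bound, of the kind studied in~\cite{LH}. The constraint at $\delta=\eps$ plays the part of Wald's bound for a sequential test. These two do not suffice.

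Take $\eps=1/r$ and two classes. In the first, every worker has $p=1/4$, so $J_1(\delta)\asymp\delta$. The second is a hammer-spammer class with $\rho=2^{-r}$, for which Appendix~\ref{app:results} gives $J_2(1/r)\asymp J_2(1/2)$. Choose $\betav$ so that $J(\delta)\asymp\delta+r^{-1/2}$ on $[\eps,1/2]$. Then $J/h\gtrsim1$ at both ends, but $J/h\asymp1/\ln r$ at $\delta=r^{-1/2}$. This budget must be multiplied by a factor of order $\ln r$ before any strategy reaches the target.

\section{Concluding Remarks}\label{sec:CR}

We have characterized the cost of a target error probability, over all adaptive strategies, by the curves $J_k$. In particular:
\begin{itemize}
\item the value of a class is described by its whole information curve, which its reputation does not determine;
\item adaptivity gives more than a constant saving only when a single batch can show a worker to be very reliable.
\end{itemize}

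The result has limits. The constants are large and have not been optimized, and we give no useful bound on how large $T$ must be. We do not know whether the factor $\ln(K+1)$ can be removed. Unlike~\cite{TNLA}, we assume equally difficult tasks and known distributions $F_k$. Strategies that rehire workers are outside the model.

\appendices

\section{Proof of the Lower Bound}\label{app:conv}

We first show that short batches give no more information per answer. For a batch of $n$ tasks,
\[
H(\xi^n\zeta^n)-H(\xi^n)=I(\zeta^n;\xi^n\zeta^n)=nh(\delta)-g_n,\qquad g_n=H(\zeta^n\mid\xi^n\zeta^n).
\]
Han's inequality~\cite{Cover} and exchangeability give
\[
\frac{g_n}n\le\frac{H(\zeta^{n-1}\mid\xi^n\zeta^n)}{n-1}\le\frac{g_{n-1}}{n-1}.
\]
Hence $H(\xi^n\zeta^n)-H(\xi^n)\le nJ_k(\delta)$ for $n\le r_k$.

Let $\mathcal H$ be the history of a strategy, including its coins. Let $s=\tau\zeta$ be a noisy copy of all $T$ labels, which the strategy does not see. By Fano's inequality and the concavity of $h$,
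\[
Th(\delta)=H(\tau\mid s)\le I(\tau;\mathcal H\mid s)+Th(\eps).
\]
Expand the mutual information over the successive workers. The history $\mathcal H'$ preceding a worker fixes its class and its batch $U$, and is independent of $\zeta$. Given any value of $\mathcal H'$, the answers $a$ of that worker satisfy
\[
H(a\mid s)\le H(a\,s_U)=H(\xi\zeta_U),\qquad H(a\mid\tau,s)=H(\xi).
\]
The worker therefore contributes at most $|U|J_k(\delta)$. Taking expectations,
\begin{equation}\label{eq:conv}
J(\delta)\ge h(\delta)-h(\eps)\qquad\text{for all }\delta\le1/2 .
\end{equation}

Let $\zeta'$ be an independent copy of $\zeta$. Data processing gives $I(\zeta';\xi\zeta\zeta')\le I(\zeta';\xi\zeta')$, which says that $J(\delta*\delta)\le2J(\delta)$. The ratio $h(\eps)/h(\eps*\eps)$ is continuous, is below $1$ on $(0,1/4]$, and tends to $1/2$ at zero. So it is at most $1-2c$ for an absolute $c>0$. For $\delta\ge\eps$, inequality~\eqref{eq:conv} at $\delta*\delta$ now gives $2J(\delta)\ge2c\,h(\delta*\delta)\ge2c\,h(\delta)$.

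\section{Proof of Proposition~\ref{prop:votes}}\label{app:votes}

i) We have $h'(u)=\ell$ and $1-2u=\tanh(\ell/2)$. By concavity, the difference is at most $\delta\ell\tanh(\ell/2)$. It is also at most $h(\delta)\le3\delta L$. This gives the upper bound.

For the lower bound put $v=u*(\delta/2)$. The difference is at least $h(v)-h(u)\ge\frac\delta2\tanh(\ell/2)\,h'(v)$. Moreover, $h'(v)\ge2(1-2v)\ge\tanh(\ell/2)$ and $h'(v)\ge\ln(1/(2v))\ge\min\{\ell,L\}-\ln3$. Thus $h'(v)\gtrsim\min\{\ell,L\}$, which suffices because $L\ge\ln2$.

ii) Let $\theta=1/(2b)$, and let $X$ denote a vote truncated from above at $b$. We claim that
\begin{equation}\label{eq:mgf}
1-\EE[e^{-\theta X}\mid\ell]\ge\theta\,\phi_b(\ell)/10 .
\end{equation}
If $\ell>b$, the expectation is at most $e^{-1/2}+e^{-\ell/2}<3/4$, while the right side equals $1/20$. If $\ell\le b$, the expectation is
\[
\frac{\cosh(\ell/2-\theta\ell)}{\cosh(\ell/2)}\le e^{-y},\qquad y=\theta\ell\tanh(\ell/4)\le\frac12 .
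\]
Now $1-e^{-y}\ge y/2$ and $\tanh(\ell/4)\ge\min\{\ell,1\}/5$, which proves~\eqref{eq:mgf}.

By the Poisson exponential formula, $\EE e^{-\theta\sum X}\le e^{-\theta S_b/10}$. The event in question implies $\sum X<L+b$, and Markov's inequality gives the bound. In the special case, the exponent is at most $1/2+m/16-Am/160\le-Am/320$.

\section{Proof of Proposition~\ref{prop:strong}}\label{app:strong}

Put $n=r_k-1$. When all estimates have error probability $\delta$, the likelihood of a pattern with $m$ disagreements is $(p*\delta)^m(1-p*\delta)^{n-m}$. This family has a monotone likelihood ratio in $p$. Hence $u$ is nondecreasing in $m$, and $u\ge\hat p_k(\delta)$. With noisier estimates, $u$ is an average of such values, so the same bound holds. This proves i).

For ii) we may assume $L>b$. We use the following form of Markov's inequality. If an event $R$ is determined by a view and by independent coins, and $\PP\{\text{answer wrong}\mid R\}\le v$, then for that view
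\begin{equation}\label{eq:M}
\PP\{u\le v'\}\ge(1-v/v')\,\PP\{R\}.
\end{equation}
Write $\delta=\delta_{\kappa_k}$, $\eta=\delta_{\kappa_k+4}=\delta^{16}$ and $\bar p=p*\eta$. Let $\ell^\circ$ be the strength when all $n$ other labels are known exactly, and put $N_t=\PP\{\ell^\circ\ge t\}$.

\emph{Step 1: reduction to $\ell^\circ$.} Every view can be simulated from the exact one. Apply~\eqref{eq:M} to $R=\{\ell\ge t\}$, with $v=1/(1+e^t)$ and $v'=2v$. This gives $\PP\{\ell\ge t\}\le2N_{t/2}$ for $t\ge2$. Hence
\begin{equation}\label{eq:excess}
\EE\phi_L(\ell)-\EE\phi_b(\ell)=\int_b^L\PP\{\ell\ge t\}\,dt\le4\int_{b/2}^LN_t\,dt .
\end{equation}

\emph{Step 2: few disagreements indicate a useful worker.} Let $Q$ be the event that the worker has at most $8n\eta$ disagreements with $n$ estimates of error probability $\eta$. We show that
\begin{equation}\label{eq:Q}
\PP\{Q\}\le25\,\EE\phi_L(\ell_k^{\rm cal}).
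\end{equation}
Let $\mu$ be the posterior distribution of $p$ after complete agreement with estimates of error probability $\delta$. Its mean is at most $1/100$, so $\mu\{p\le1/10\}\ge9/10$. The posterior after $m\le8n\eta$ disagreements at error probability $\eta$ is proportional to $g\,d\mu$, where
\[
\ln g(p)=m\ln\frac{\bar p}{1-\bar p}-n\ln\big(1-\gamma(p)\big),\qquad\gamma(p)=(\delta-\eta)\,\frac{1-2p}{1-\bar p}.
\]
The fraction in $\gamma$ is at least $8/9$ for $p\le1/10$, and at most $4/5$ for $p\ge1/4$. So the second term of $\ln g$ is larger on the first range than on the second by at least $n\delta/25$. The first term lies in $[-8n\eta\ln(1/\eta),0]$, and $8\eta\ln(1/\eta)\le\delta/25$.

It follows that $g(p)\ge g(p')$ whenever $p\le1/10$ and $p'\ge1/4$. Therefore $\PP\{p\ge1/4\mid Q\}\le1/10$ and $\EE[p\mid Q]\le0.3$. The calibration view can simulate $Q$ by adding noise to the gold labels. By~\eqref{eq:M} with $v'=0.4$, we get $\PP\{\ell_k^{\rm cal}\ge\ln1.5\}\ge\PP\{Q\}/4$, which gives~\eqref{eq:Q}.

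\emph{Step 3: half a batch of gold identifies very good workers.} Fix $t\ge b/2\ge8\ln(1/\eta)>88$ with $N_t>0$. By monotonicity, $\{\ell^\circ\ge t\}$ is the event that the worker makes at most $m$ errors on the other tasks, for some $m$. Define, as functions of $p$,
\[
V=\PP\{\Bin(n,p)\le m\},\quad U=\PP\{\Bin(\lceil n/2\rceil,p)\le m/2\},\quad W=\PP\{\Bin(\lfloor n/2\rfloor,\bar p)\le4n\eta\}.
\]
Then $\EE V=N_t$ and $\EE[pV]\le e^{-t}N_t$. Compare a batch with two independent halves. When $n$ is odd, one extra answer agrees with probability at least $1/2$. Also, if two halves contain at most $m$ errors, one of them contains at most $m/2$. These observations give
\[
U^2\le V\le4U,\qquad W^2\le2\,\PP\{Q\mid p\}.
\]
Markov's inequality gives $W\ge3/4$ when $p\le\eta$.

Let $R$ be the event that a calibration worker makes at most $m/2$ errors on its $\lceil n/2\rceil$ gold tasks, and has at most $4n\eta$ disagreements on the other $\lfloor n/2\rfloor$ tasks of its view. Then
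\[
\PP\{R\}=\EE[UW]\ge\tfrac3{16}\,\EE[V;\,p\le\eta]\ge\tfrac3{16}N_t\,(1-e^{-t}/\eta)\ge N_t/6 .
\]
By the Cauchy--Schwarz inequality and $p\le1/2$,
\[
\PP\{R,\ \text{answer wrong}\}=\EE[pUW]\le\sqrt{\EE[pU^2]\,\EE[pW^2]}\le\sqrt{e^{-t}N_t\,\PP\{Q\}} .
\]
Suppose that $N_t\ge e^{-t/2}\PP\{Q\}$. Then the error probability given $R$ is at most $6e^{-t/4}$. By~\eqref{eq:M}, with probability at least $N_t/12$ we have $\ell_k^{\rm cal}\ge t/4-\ln24\ge t/8$. In all cases, therefore,
\[
N_t\le12\,\PP\{\ell_k^{\rm cal}\ge t/8\}+e^{-t/2}\,\PP\{Q\}.
\]
Integrating and using~\eqref{eq:Q} gives $\int_{b/2}^LN_t\,dt\le(96+25)\,\EE\phi_L(\ell_k^{\rm cal})$. With~\eqref{eq:excess}, this proves ii).

\section{Proof of Proposition~\ref{prop:end}}\label{app:end}

Suppose that no move is possible and that $j=\lambda_N<z$. Then
\begin{equation}\label{eq:stuck}
S^{i,f}_{b_i}<AL_{i+1},\qquad G_{8L_{i+1}}<AL_{i+1}\qquad(j\le i<z,\ f\le z).
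\end{equation}

\subsection{Sliding a window along the chain}

We first prove that, for every $f$ with $j<f\le z$,
\begin{equation}\label{eq:slide}
J(\delta_j)-J(\delta_f)\le h(\delta_z)+3\sum_{i=j}^{f-1}\delta_i\,S^{i,f}_{L_i}.
\end{equation}
Let $\lambda'_x=\min\{\lambda_x,f\}$. For $0\le y\le N+D$ put $\mathcal I_y=\sum_k(\beta_k/r_k)\,I(\tau;a\mid s)$. Here each task of a class-$k$ batch has an independent, uniform and known position $x$ in window $y$, and $s$ estimates its label at level $\lambda'_x$. Then $\mathcal I_0=J(\delta_f)$ and $\mathcal I_{N+D}=J(\delta_j)$.

For a task $t$ of the batch, the chain rule gives
\begin{equation}\label{eq:slot}
I(\tau;a\mid s)=I(\tau_t;a\mid s)+I(\tau;a\mid s,\tau_t).
\end{equation}
The last term does not depend on the accuracy of $s_t$. If $s_t$ has level $i$, the other term equals $\EE[h(u*\delta_i)-h(u)]$, where $u$ comes from the view of the remaining tasks. Denote this quantity by $\Psi_{k,y}(i)$ when those tasks are drawn from window $y$.

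Pass from window $y-1$ to window $y$ one task at a time. Each change moves probability $1/D$ from position $y-D$ to position $y$. Meanwhile, the positions of the remaining tasks are within total variation distance $r/D$ of independent draws from window $y$. Therefore
\[
\mathcal I_y-\mathcal I_{y-1}\le\sum_k\frac{\beta_k}D\Big(\Psi_{k,y}(\lambda'_y)-\Psi_{k,y}(\lambda'_{y-D})+\frac rD\,\mathbf 1\{\lambda'_y\ne\lambda'_{y-D}\}\Big).
\]
The levels are monotone, so the indicator is nonzero for at most $zD$ values of $y$. Its total contribution is at most $rz\sum_k\beta_k/D\le h(\delta_z)$.

Write the remaining difference as the sum of $\Psi_{k,y}(\lambda'_x)-\Psi_{k,y}(\lambda'_{x-1})$ over the positions $x$ of window $y$. Such a term vanishes unless $x$ is the leftmost interior position of some level $i\in[j,f)$. For that $x$, drop the negative part and sum over the $D$ windows that contain $x$. By Proposition~\ref{prop:votes}, the result is
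\[
\sum_{y=x}^{x+D-1}\sum_k\frac{\beta_k}D\,\Psi_{k,y}(i)\le3\delta_iS^{i,f}_{L_i}.
\]
This proves~\eqref{eq:slide}.

\subsection{The contradiction}

From~\eqref{eq:decay}, the definition of $z$, and $\delta_iL_{i+1}\le2h(\delta_i)$, we obtain
\begin{equation}\label{eq:aux}
J(\delta_z)\le0.82\,J(\delta_j),\qquad\sum_{i\ge j}(1+i-j)\,\delta_iL_{i+1}\le62\,h(\delta_j).
\end{equation}

\emph{Case 1: $J(\delta_{j^*})\le2J(\delta_j)$.} By~\eqref{eq:decay},
\[
J(\delta_j)\ge\tfrac12\Gamma_0\,h(\delta_{j^*})\ge\tfrac12\Gamma_0\,0.82^{1-m_j}h(\delta_j)\ge\tfrac1{10}\Gamma_0\,m_jh(\delta_j).
\]
On the other hand, $\phi_{L_i}\le m_i\phi_{b_i}$ and $m_i\le m_j(1+i-j)$. Take $f=z$ in~\eqref{eq:slide} and use~\eqref{eq:stuck} and~\eqref{eq:aux}. This yields $0.18\,J(\delta_j)\le187A\,m_jh(\delta_j)$, which contradicts the value of $\Gamma_0$.

\emph{Case 2: $J(\delta_{j^*})>2J(\delta_j)$.} Then $j$ is not marked. So every class is either ready or has $\kappa_k-1>j$. Let $f$ be the minimum of $z$ and of the numbers $\kappa_k-1$ over the classes that are not ready. Thus $f>j$.

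We claim that $J(\delta_f)\le0.82\,J(\delta_j)$. If $f=z$, this is~\eqref{eq:aux}. Otherwise $f=\kappa_k-1$ for some $k$. If we had $J(\delta_j)\le2J(\delta_f)$, the first level $i$ with $J(\delta_i)\le2J(\delta_f)$ would be a marked level not exceeding $j$. Then $J(\delta_{j^*})\le2J(\delta_f)\le2J(\delta_j)$, which is excluded in this case. The claim follows.

Now fix $i\in[j,f)$ and consider the votes that define $S^{i,f}$. Those of the classes that are not ready have strength at most $\ln100<b_i$, by Proposition~\ref{prop:strong}. For a ready class, the level $\kappa_k+4\le i$ is marked, so~\eqref{eq:b} gives $b_i\ge16L_{\kappa_k+4}$. Proposition~\ref{prop:strong} and~\eqref{eq:stuck} then give
\[
S^{i,f}_{L_i}\le S^{i,f}_{b_i}+500\sum_{k\text{ ready}}\beta_k\,\EE\phi_{L_i}(\ell_k^{\rm cal})\le S^{i,f}_{b_i}+1000\,G_{8L_{i+1}}\le1001\,AL_{i+1}.
\]
By~\eqref{eq:slide} and~\eqref{eq:aux}, $0.18\,J(\delta_j)\le(1+186\cdot1001A)\,h(\delta_j)$. This contradicts $J(\delta_j)\ge\Gamma_0h(\delta_j)$.

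\section{Proof of Proposition~\ref{prop:rec}}\label{app:rec}

A \emph{labeller of rate $\alpha$} is a family of strategies, one for each number $T$ of tasks, with the following properties:
\begin{itemize}
\item it uses a bounded number of rounds, and never hires more than $(\alpha+o(1))\beta_kT/r_k$ workers of class $k$;
\item its set of errors is independent of the labels, has a permutation-invariant law, and has size $(\delta_z+o(1))T$ in probability.
\end{itemize}
Majority voting with one task per worker, followed by suitable random flips, is a labeller of some finite rate. We show that a labeller of rate $\alpha$ yields one of rate $2+\alpha/2$. Finitely many repetitions then give a rate below $5$, which proves the proposition because $\delta_z<\eps$.

Permute the tasks at random and run the rule of Proposition~\ref{prop:ideal}. For the border, and then at each move, pass the newly referred tasks to the given labeller, with new workers. Store its outputs as the referee's estimates. There are at most $Nz+1$ such calls.

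Condition on the labels, on the basic allocation with its answers and coins, and on all earlier calls. The errors of a call on $M$ tasks form a uniformly random subset given their number, and the expected distance of this number from $\delta_zM$ is $o(T)$. They can therefore be coupled with independent errors of probability $\delta_z$, so that the two differ on $o(T)$ tasks in expectation. Do this for each call, and draw independent errors for the tasks that are never referred. This constructs an ideal referee, from which the actual one differs on $o(T)$ tasks.

Neighborhoods of fixed radius have sizes with bounded second moments. By the Cauchy--Schwarz inequality, these discrepancies affect only $o(T)$ outputs and referrals. The conclusions of Proposition~\ref{prop:ideal} therefore persist.

Finally, stop and guess at random if more than $T/2$ tasks are about to be referred. This happens with vanishing probability, and it enforces the rate $2+\alpha/2$. Every operation commutes with flipping a label together with the answers to that task. Hence the error set is independent of the labels.

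\section{Proofs of Propositions~\ref{prop:na} and~\ref{prop:hs}}\label{app:results}

\subsection{Non-adaptive allocation}

Assume that the margin is at least $\Gamma_0=10^5b$, and define $z$ and $D$ with this $\Gamma_0$. Use only the chain layer. Bring the border to level $z$ by majority voting, with $N$ so large that this costs at most $\betav$.

The first paragraph of Appendix~\ref{app:strong}, with $\delta=0$, shows that every strength is at most $b$. Allow a step from level $i$ when $S_b^{i,z}\ge40bL_{i+1}$, and always take the sign of the sum of votes, breaking ties at random. Proposition~\ref{prop:votes}, with $L\downarrow0$, bounds the error probability by $e^{1/2-2L_{i+1}}\le\delta_{i+1}$. No referral is needed.

Suppose that the schedule stops with $j=\lambda_N<z$. Then $S^{i,z}_{L_i}\le S^{i,z}_b<40bL_{i+1}$ for all $i<z$. By~\eqref{eq:slide} and~\eqref{eq:aux}, $0.18\,J(\delta_j)\le(1+7440b)\,h(\delta_j)$, a contradiction. So budget $2\betav$ suffices, and we may take $C'=2\cdot10^5$.

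\subsection{The hammer-spammer model}

Write $\Lambda_i=\ln(1+2^i\rho)$, $\Lambda=\Lambda_r\le r$ and $L=\ln(1/\delta)$. Consider a view made of $i-1$ exact labels. Its strength is $\ln(1+2^i\rho/(1-\rho))$ with probability $\rho+(1-\rho)2^{1-i}$, and is zero otherwise. Hence $\EE\phi_L(\ell)\asymp\rho\min\{\Lambda_i,L\}$.

We apply Proposition~\ref{prop:votes} to the terms of
\[
rJ_1(\delta)=\sum_{i=1}^rI(\tau_i;a\mid s,\tau_1,\dots,\tau_{i-1}).
\]
Revealing all other labels increases a term, and discarding the answers after the $i$-th decreases it. Thus
\begin{equation}\label{eq:hs}
\frac{\delta\rho}r\sum_{i=1}^r\min\{\Lambda_i,L\}\ \lesssim\ J_1(\delta)\ \lesssim\ \delta\rho\Lambda .
\end{equation}
At $\delta=1/2$ the discarded answers are useless, so $J_1(1/2)\asymp\frac\rho r\sum_i\min\{\Lambda_i,1\}\asymp\rho\Lambda/r$. The choices $\delta=1/2$ and $\delta=\eps$ in~\eqref{eq:one} give the lower bound on $\beta^*(\eps)$.

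For the upper bound it suffices to prove $J_1(\delta)\gtrsim\rho\Lambda\,\delta L/(r+L)$. There are three cases.
\begin{itemize}
\item Let $\delta\le1/r$. The worker agrees with all $r-1$ noisy estimates with probability $\asymp\rho+2^{-r}$, and its strength is then $\asymp\Lambda$. Hence $J_1(\delta)\gtrsim\delta\rho\min\{\Lambda,L\}\ge\rho\Lambda\,\delta L/(r+L)$.
\item Let $\delta>1/r$ and $\Lambda<L$. Then $\Lambda<\ln r$, and the first case gives $J_1(\delta)\ge J_1(1/r)\gtrsim\rho\Lambda/r$. This suffices, since $\delta L\le1$.
\item Let $\Lambda\ge L$. The last $\lceil\Lambda/2\rceil$ indices have $\Lambda_i\ge\Lambda/2$, so~\eqref{eq:hs} gives $J_1(\delta)\gtrsim\rho\Lambda\,\delta L/r$.
\end{itemize}

\end{document}
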